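# The price of gossip in consensus learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus learning replaces the central vote of an ensemble with a gossip protocol, at some loss of accuracy. We determine how much of this loss is unavoidable. Suppose that each of $n$ independent learners may read $T$ one-bit replies from anonymous random peers, where $\log^2 n\le T=o(n)$, with no limit on memory. For learners in finitely many accuracy classes, the least possible error is $\exp\big((1+o(1))\kappa^2n/8T\big)$ times that of the optimal centralised rule. Here $\kappa=\int_0^\infty\sqrt{1-F^2}$, where $F$ is the distribution function of the learners' log-odds. Longer replies reduce $\kappa$ to the root mean square of the log-odds. We also give a simple variant of the Slush protocol whose error is within any prescribed factor $1+\varepsilon$ of the optimum, for every $n$. It makes $O(\log n)$ queries per node on average and $O(n)$ on the worst input, and our lower bound shows that the latter is necessary.

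## 1 Introduction

An ensemble of classifiers usually relies on a server to count its votes. In *consensus learning*, introduced by Magureanu and Usher [1], the learners instead feed their predictions into a consensus protocol. Their main example is Slush [2], in which a node repeatedly samples $k$ peers and adopts any colour that appears at least $\alpha>k/2$ times.

For equally accurate learners, it is shown in [1] that this ensemble satisfies a jury theorem but is outperformed by the majority rule. Simulations there indicate that local thresholds help when the learners are diverse, and further changes to the protocol are proposed. This raises the question of how accurate consensus learning can be made, given the amount of communication. We answer it for protocols that, like Slush, read anonymous replies from uniformly random peers.

### 1.1 Main contributions

Our main result, Theorem 1, determines the optimal trade-off between queries and accuracy, including the constant in the exponent. Its lower bound allows every node its own rule, unlimited memory and access to all replies received by anyone. For equally accurate learners, a budget of $T$ queries per node amounts to discarding a number of learners of order $n/T$. For diverse learners, one-bit replies carry an additional penalty, which we compute exactly.

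Our second result, Theorem 2, shows that the gap to the centralised optimum can be closed by a small change to Slush: when its sample is split, a node falls back on its *own prediction* rather than on its current colour.

### 1.2 Related works

Cruise and Ganesh [4] obtained exponential bounds on the probability that a fixed $(k,\alpha)$ rule overturns the initial majority. Amores-Sesar, Cachin and Schneider [5] bounded the running time of the Snow protocols. More recently, Becker and Panagiotou [6] found limit laws for the winner and the running time under a large class of update functions, and d'Amore et al. [7] proved a time–sample trade-off for neutral memoryless rules. These results concern particular protocols or restricted classes of rules.

The closest lower bound for unrestricted protocols that we know of is due to Boczkowski, Feinerman, Korman and Natale [8], from whom we borrow the device of making all replies public. They prove that spreading a rumour from $s$ sources takes $\Omega(n\delta/s^2)$ rounds if noise turns each symbol into any other with probability at least $\delta$. That bound vanishes in our noiseless setting, where a protocol can single out individual nodes through rare symbols. Controlling this effect without losing a constant factor is the main difficulty below. Our first lemma is an Assouad-type estimate in the spirit of Acharya, Canonne, Sun and Tyagi [9].

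The algorithms also have precedents. Combining a few samples with a private signal goes back to word-of-mouth learning [10], and fixed individual preferences appear in the partisan voter model [11]. Our absorption bound adapts the classical exponential martingale for fixation probabilities [12]. Our one-bit estimator uses Neyman's allocation from stratified sampling.

### 1.3 Organisation

Section 2 sets up the model. Section 3 describes the algorithms and states the results. Section 4 develops the tools for the lower bound, and Section 5 concludes. Appendix A treats absorption, and Appendix B completes the proofs of the theorems.

## 2 Preliminaries

### 2.1 Jury problems

The true label is blue ($+1$) or red ($-1$) with equal probability. Given the label, the predictions $\xi_i\in\{\pm1\}$ are mutually independent, and $\xi_i$ is correct with probability $p_i\in(\frac12,1)$. We call node $i$ a blue or red *voter* according to $\xi_i$. Put
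$$\ell_i=\log\frac{p_i}{1-p_i},\qquad H(\xi)=\sum_i\ell_i\xi_i,\qquad W(\eta)=\sum_{\xi}e^{-\eta|H(\xi)|}.$$
Given the label $\pm1$, the vector $\xi$ has probability $\Gamma e^{\pm H(\xi)/2}$, where $\Gamma=\prod_i\sqrt{p_i(1-p_i)}$. The optimal centralised rule is therefore the sign of $H$ [3], and its error probability is
$$\mathcal E_{\rm opt}=\tfrac12\,\Gamma\, W(\tfrac12).\tag{2.1}$$
For equal accuracies this is the majority rule.

**Definition 2.1 (Performance groups).** The learners form $d$ performance groups if their log-odds take $d$ fixed values $\ell^{(1)}<\dots<\ell^{(d)}$, each on a fraction of the nodes that stays bounded away from zero as $n\to\infty$.

Let $u_g$ be the fraction of nodes in groups $g,\dots,d$. Set $\ell^{(0)}=0$, $u_{d+1}=0$ and $\varphi(u)=\sqrt{u(2-u)}$. With $F$ the empirical distribution function of the $\ell_i$, define
$$\kappa_{\rm bit}=\sum_{g=1}^d\big(\ell^{(g)}-\ell^{(g-1)}\big)\varphi(u_g)=\int_0^\infty\!\sqrt{1-F(z)^2}\,dz,\qquad \kappa_{\rm rms}=\Big(\frac1n\sum_i\ell_i^2\Big)^{1/2}.$$

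**Lemma 2.2.** *For performance groups, $W(\eta)=\Theta\big(2^n/(\eta\sqrt n)\big)$ uniformly over $n^{-1/2}\le\eta\le1$.*

*Proof.* For uniform $\xi$, the Berry–Esseen theorem approximates $\Pr(|H|\le h)$ by the corresponding Gaussian probability to within $O(n^{-1/2})$. The upper bound follows from $2^{-n}W(\eta)=\int_0^\infty e^{-z}\Pr(|H|\le z/\eta)\,dz$. The lower bound follows from $2^{-n}W(\eta)\ge e^{-C}\Pr(|H|\le C/\eta)$, with $C$ a large constant. ∎

### 2.2 Consensus mechanisms

**Definition 2.3 (Pull protocol).** A pull protocol has an alphabet of $q\ge2$ symbols and a public random seed, independent of the label and the predictions.

- At step $t$, every node $i$ prepares a symbol. This is an arbitrary function of $i$, $t$, $\xi_i$, the seed and the earlier replies.
- One node is drawn uniformly at random, independently of everything else, and its symbol becomes the public reply $y_t$. Nobody learns which node was drawn.
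- Initially and after each step, node $i$ is blue, red or uncoloured, as a function of $i$, $\xi_i$, the seed and the replies so far.

Unanimity must be final: once all nodes have the same colour they keep it, and this colour is the output. The protocol has *cost* at most $T$ if, for every $\xi$, the expected number of steps until unanimity is at most $nT$.

We write $\mathcal E$ for the probability that the output is wrong. For protocols that treat the colours symmetrically, $1-\mathcal E$ is the accuracy studied in [1].

We sample with replacement, as in [4, 5], whereas [1] samples without replacement. With this convention Slush is a pull protocol, with global or local thresholds and with synchronous or asynchronous updates, since the seed can specify who asks each query. A protocol stopped at a deadline without agreement is covered too: append one query for a node's colour and let everybody adopt the reply. Then $\mathcal E$ is the average error of the nodes.

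## 3 Optimal consensus learning

### 3.1 Algorithm description

In both algorithms below, a node uses only the replies to its own queries. It keeps $r$ coloured *replicas*, which are updated in synchronous rounds. To sample a replica is to ask a random node for the colour of a random one of its replicas. A node is coloured when all its replicas agree.

**Anchored Slush.** Let $\Lambda=\max_i\ell_i$. An *anchor draw* at node $i$ is a fresh colour that is blue with probability $\frac12(1+\ell_i\xi_i/\Lambda)$.

1. Every replica starts with an anchor draw.
2. In each round, every replica samples two replicas. If they agree, it adopts their colour. Otherwise it makes a new anchor draw.

**Polling algorithm.** This algorithm is designed for a budget $T$. Let $K=T^{2/3}$ and $r=\lceil T^{2/5}\rceil$.

1. Each node makes $T_1=(1-o(1))T$ queries and converts each reply into a number $X$. Let $j$ denote the responder.
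   - If $q\ge2d$, the reply is $X=\ell_j\xi_j$.
   - If $q=2$, the node picks $g$ with probability $(\ell^{(g)}-\ell^{(g-1)})\varphi(u_g)/\kappa_{\rm bit}$, and a uniform sign $\sigma$. The reply $y\in\{0,1\}$ indicates whether $\ell_j\ge\ell^{(g)}$ and $\xi_j=\sigma$. The node sets $X=\kappa_{\rm bit}\,\sigma(2y-u_g)/\varphi(u_g)$.
2. Node $i$ computes the sum $Y_i$ of its numbers and its truncation $\bar Y_i$ to $[-K,K]$. It creates $r$ replicas, each independently blue with probability $\frac12(1+\bar Y_i/K)$.
3. The replicas run Slush with $k=3$ and $\alpha=2$.

### 3.2 Summary of key results

Let $\mathcal E_q(T)$ be the infimum of $\mathcal E$ over pull protocols with $q$ symbols and cost at most $T$.

**Theorem 1.** *Let the learners form $d$ performance groups. If $T\ge\log^2n$ and $qT=o(n)$, then*
$$\log\frac{\mathcal E_q(T)}{\mathcal E_{\rm opt}}=(1+o(1))\,\frac{\kappa^2\,n}{8T},\qquad \kappa=\begin{cases}\kappa_{\rm bit}&\text{if }q=2,\\ \kappa_{\rm rms}&\text{if }q\ge2d.\end{cases}$$
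*The polling algorithm attains this value. The lower bounds need only $T\to\infty$ in place of $T\ge\log^2n$, and the one with $\kappa_{\rm rms}$ holds for every $q$ with $qT=o(n)$.*

**I. Homogeneous scenario.** For $d=1$ both constants equal $\ell$, so longer replies do not help. By (2.1) and Lemma 2.2, the majority rule has error $\Theta\big(n^{-1/2}\cosh(\ell/2)^{-n}\big)$. The best protocol of cost $T$ is therefore as accurate as a majority vote among
$$n-\Big(\frac{\ell^2}{8\log\cosh(\ell/2)}+o(1)\Big)\frac nT$$
learners. The constant tends to $1$ as $p\to\frac12$.

**II. Diverse scenario.** Here the length of a reply matters. Two equal groups with log-odds $\ell$ and $2\ell$ have $\kappa_{\rm bit}^2\approx3.48\,\ell^2$ and $\kappa_{\rm rms}^2=2.5\,\ell^2$. The ratio is unbounded: taking $u_g=4^{1-g}$ and $\ell^{(g)}\propto2^g$ gives $\kappa_{\rm bit}^2/\kappa_{\rm rms}^2\ge d/4$.

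**III. Matching the centralised rule.** The following result holds for every $n$ and arbitrary accuracies.

**Theorem 2.** *For any integer $r\ge\Lambda$, anchored Slush satisfies*
$$\mathcal E\le\Big(1+\frac\Lambda r\Big)\,\mathcal E_{\rm opt}.$$
*Its cost is $O(r^2n)$. On an input with $s=|H|/(n\Lambda)>0$, it makes $O(r\log(2rn)/s)$ queries per node in expectation. The implied constants are absolute.*

For homogeneous learners with $p\le e/(1+e)\approx0.73$ we may take $r=1$. The rule is then simply to take the majority of two sampled colours and one's own prediction, and its error is at most twice that of the majority vote.

For performance groups, $s$ is bounded away from zero except with exponentially small probability. For fixed $r$, the number of queries per node, averaged over the predictions, is thus $O(\log n)$. The slow behaviour on nearly tied inputs cannot be avoided.

**Corollary 3.1.** *For performance groups and fixed $q$, achieving $\mathcal E=O(\mathcal E_{\rm opt})$ requires cost $\Omega(n)$, and cost $O(n)$ suffices.*

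*Proof.* If $T=o(n)$ along a subsequence, apply the lower bound with budget $\max(T,\sqrt n)$. Sufficiency is Theorem 2. ∎

## 4 Theoretical analysis

To prove the lower bound, we start from a nearly tied input on which the protocol outputs red, and turn about $n/T$ red voters blue. This makes the input exponentially more likely under the blue label. We show that the probability of the observed replies falls by only half as much in the exponent.

### 4.1 Modelling premises

Fix a protocol of cost at most $T$, where $T\to\infty$ and $qT=o(n)$, and a small constant $\varepsilon\in(0,\frac14)$. In this section and Appendix B.1, constants in $O(\cdot)$ depend only on the performance groups, while $o(\cdot)$ refers to $n\to\infty$ with $\varepsilon$ fixed.

Let $N=\lceil(1+\varepsilon)nT\rceil$. The *transcript* $\tau$ consists of the seed and $y_1,\dots,y_N$. Sums over $\tau$ include an average over the seed. For fixed $\tau$, let $Z_t(\xi)$ be the number of nodes that prepare the symbol $y_t$ at step $t$. The likelihood of $\tau$ is
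$$L(\xi)=\prod_{t\le N}\frac{Z_t(\xi)}n.$$
Write $\xi^S$ for $\xi$ with the predictions in $S$ reversed, and set $a_{ti}=Z_t(\xi^i)-Z_t(\xi)\in\{-1,0,1\}$. A node's symbol depends on no prediction but its own, so
$$Z_t(\xi^S)=Z_t(\xi)+\sum_{i\in S}a_{ti}.$$
We abbreviate $Z_t=Z_t(\xi)$ and put $D_t=\{i:a_{ti}=-1\}$. Every node of $D_t$ prepares $y_t$, so $|D_t|\le Z_t$.

Our reference measure is
$$P(\xi,\tau)=\mu(\xi)L(\xi),\qquad\mu(\xi)=\frac{e^{-\eta|H(\xi)|}}{W(\eta)},\qquad\eta=\sqrt{T/n}.$$
Since $\eta\to0$, we have $\mu(\xi^i)=(1+o(1))\mu(\xi)$ uniformly.

Let $E$ be the set of pairs $(\xi,\tau)$ for which all nodes are red after step $N$. By Markov's inequality, the nodes are unanimous by then with probability at least $\varepsilon/(1+\varepsilon)$. Exchanging the names of the colours if necessary, we may assume that $P(E)\ge\varepsilon/4$.

### 4.2 Changing one prediction

**Lemma 4.1.** *We have*
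$$\frac1n\sum_i\sum_{\xi,\tau}\mu(\xi)\,|L(\xi^i)-L(\xi)|=o(1).\tag{4.1}$$
*Consequently, uniformly over coefficients $c_i=O(1)$ that depend only on $\tau$,*
$$\mathbb E\Big(\sum_ic_i\xi_i\Big)^2=o(n^2).\tag{4.2}$$

*Proof.* Let $L,L'$ be the likelihoods of a partial transcript under $\xi,\xi^i$. Put $\Phi=LL'/(L+L')\le\min(L,L')$, with $0/0=0$. If the next reply has law $(\pi_y)$ under $\xi$ and $(\pi'_y)$ under $\xi^i$, direct calculation gives
$$\Phi-\sum_y\frac{L\pi_y\,L'\pi'_y}{L\pi_y+L'\pi'_y}=\Phi^2\sum_y\frac{(\pi_y-\pi'_y)^2}{L\pi_y+L'\pi'_y}.$$
The two laws differ, by $1/n$, only at the symbols that $i$ prepares under $\xi$ and $\xi^i$. Let $z_i(\xi)$ be the number of nodes preparing the same symbol as $i$, including $i$. The right side is at most
$$\frac{L}{n\,z_i(\xi)}+\frac{L'}{n\,z_i(\xi^i)}.$$

Sum over partial transcripts, and average over $i$ and $\xi\sim\mu$. Since $\sum_i1/z_i(\xi)\le q$ and $\mu(\xi)\le2\mu(\xi^i)$, the average of $\sum_\tau\Phi$ falls by at most $3q/n^2$ per step. It starts at $\frac12$. Hence, after $N$ steps, the average of
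$$\sum_\tau\frac{(L-L')^2}{L+L'}=2-4\sum_\tau\Phi$$
is at most $12Nq/n^2=o(1)$. The Cauchy–Schwarz inequality gives (4.1).

For $j\ne i$, reversing $\xi_i$ changes the sign of $c_ic_j\xi_i\xi_j$. Its expectation is therefore $O\big(\sum_{\xi,\tau}|P(\xi^i,\tau)-P(\xi,\tau)|\big)$, which is $o(1)$ on average over $i$. This gives (4.2). ∎

**Definition 4.2 (Hidden node).** Node $i$ is hidden at a pair $(\xi,\tau)$ with $L(\xi)>0$ if:

1. $L(\xi^i)\ge(1-\varepsilon)L(\xi)$;
2. $V_i:=\sum_ta_{ti}^2/Z_t^2\le\varepsilon^2$;
3. $(\xi,\tau)\in E$ implies $(\xi^i,\tau)\in E$.

Let $G$ denote the set of hidden red voters. Two consequences of the definition will be used repeatedly. If $i$ is hidden and $a_{ti}\ne0$, then $Z_t\ge1/\varepsilon$. If $(\xi,\tau)\in E$ and $S\subseteq G$, then $(\xi^S,\tau)\in E$, because each node's colour depends only on $\tau$ and its own prediction.

**Lemma 4.3.** *The expected number of nodes that are not hidden is $o(n)$.*

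*Proof.* Failures of condition 1 are bounded by (4.1). Where condition 1 holds, we have $P(\xi,\tau)\le3P(\xi^i,\tau)$.

Put $U_i(\xi)=\sum_{t:\,i\in D_t}Z_t^{-2}$. Then $\sum_iU_i\le\sum_t1/Z_t$. Given $\xi$ and the past, $1/Z_t$ has mean at most $q/n$, so $\mathbb E\sum_iU_i\le Nq/n=o(n)$. If $a_{ti}=1$, then $i$ belongs to $D_t$ at $\xi^i$, and $Z_t(\xi^i)\le2Z_t$. Thus $V_i\le U_i(\xi)+4U_i(\xi^i)$. The sum of $V_i$ over nodes satisfying condition 1 therefore has mean at most $13Nq/n$, and Markov's inequality handles condition 2.

If condition 3 fails, then $i$ is the only node not coloured red at $(\xi^i,\tau)$, so that pair determines $i$. The expected number of nodes that satisfy condition 1 and fail condition 3 is thus at most $3$. ∎

### 4.3 Changing many predictions

Reversing one hidden prediction barely lowers the likelihood. The main loss from reversing many comes from the pair interactions
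$$J_{ij}=\sum_t\frac{(a_{ti}a_{tj})_+}{Z_t^2},\qquad J(S)=\sum_{\{i,j\}\subseteq S,\ i\ne j}J_{ij}.$$

**Lemma 4.4.** *If $S\subseteq G$ and $|S\cap D_t|\le2\varepsilon Z_t$ for all $t$, then*
$$L(\xi^S)\ge L(\xi)\,(1-\varepsilon)^{|S|}\exp\Big(-\frac{J(S)}{1-2\varepsilon}\Big).$$

*Proof.* Fix $t$ and put $x_i=a_{ti}/Z_t$. Every partial sum of the $x_i$ over $S$ is at least $-2\varepsilon$. For a partial sum $s$ and the next term $x$,
$$(1+s)(1+x)=1+s+x+sx\le(1+s+x)\exp\frac{(sx)_+}{1-2\varepsilon}.$$
By induction,
$$\prod_{i\in S}(1+x_i)\le\Big(1+\sum_{i\in S}x_i\Big)\exp\frac{\sum_{i<j}(x_ix_j)_+}{1-2\varepsilon}.$$
Multiply over $t$. The left side becomes $\prod_{i\in S}L(\xi^i)/L(\xi)$, which is at least $(1-\varepsilon)^{|S|}$. ∎

Now take deterministic weights $0\le w_i=O(1)$, and write $w(A)=\sum_{i\in A}w_i$. Let $Z_{t,y}$ be the number of nodes preparing the symbol $y$ at step $t$. Let $D_{t,y}$ be the set of those among them whose symbol would change with their prediction. Define
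$$Q_t=\sum_{y:\,Z_{t,y}>0}\frac{w(D_{t,y})^2}{n\,Z_{t,y}}.$$

The next lemma is the key step. Many nodes might switch *to* a rare symbol when reversed, so their interactions cannot be bounded at $\xi$. We instead charge each pair to the input at which both of its nodes prepare that symbol.

**Lemma 4.5.** *Summing over ordered pairs,*
$$\mathbb E\Big[\mathbf 1_E\sum_{i\ne j\in G}w_iw_jJ_{ij}\Big]\le(1+O(\varepsilon))\,\mathbb E\Big[\mathbf 1_E\sum_tQ_t\Big]+O(\sqrt N).$$

*Proof.* Split $D_t$ into its red voters $D_t^-$ and its blue voters $D_t^+$. The terms with $a_{ti}=a_{tj}=-1$ contribute at most $\mathbb E\big[\mathbf 1_E\sum_tw(D_t^-)^2/Z_t^2\big]$.

For a term with $a_{ti}=a_{tj}=1$, pass to $\zeta=\xi^{\{i,j\}}$. Then $(\zeta,\tau)\in E$, both nodes belong to $D_t^+$ at $\zeta$, and $Z_t(\zeta)=Z_t+2\le(1+2\varepsilon)Z_t$. Lemma 4.4 applies to any two nodes of $G$, and $J_{ij}\le V_i\le\varepsilon^2$. Hence $P(\xi,\tau)\le(1+O(\varepsilon))P(\zeta,\tau)$. The map $(\xi,i,j)\mapsto(\zeta,i,j)$ is injective, so these terms contribute at most
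$$(1+O(\varepsilon))\,\mathbb E\Big[\mathbf 1_E\sum_tw(D_t^+)^2/Z_t^2\Big].$$

Finally, $w(D_t^-)^2+w(D_t^+)^2\le w(D_t)^2$. The variable $w(D_t)^2/Z_t^2$ is bounded, and its mean given $\xi$ and the past is $Q_t$. The difference between the two sums over $t$ is thus a martingale with $L^2$ norm $O(\sqrt N)$. ∎

### 4.4 Diversifying the base learners

The two constants of Theorem 1 arise from two choices of weights.

**Lemma 4.6.** *Let $\kappa=\kappa_{\rm rms}$, or let $q=2$ and $\kappa=\kappa_{\rm bit}$. There are weights $0\le w_i=O(1)$ with $\frac1n\sum_iw_i\ell_i=\kappa$ such that $\mathbb E(Q_t-1)_+=o(1)$, uniformly in $t\le N$.*

*Proof.* In the first case take $w_i=\ell_i/\kappa_{\rm rms}$. By Cauchy–Schwarz, $w(D_{t,y})^2\le Z_{t,y}\sum_{i\in D_{t,y}}w_i^2$. Hence $Q_t\le\frac1n\sum_iw_i^2=1$.

In the second case give each node of group $g$ the weight
$$\frac{\varphi(u_g)-\varphi(u_{g+1})}{u_g-u_{g+1}}.$$
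Summation by parts gives $\frac1n\sum_iw_i\ell_i=\kappa_{\rm bit}$. The weights are the slopes of a piecewise linear interpolant of the increasing concave function $\varphi$. Therefore
$$w(A)\le n\,\varphi(|A|/n)\quad\text{for every set }A.\tag{4.3}$$

Let $D=D_{t,0}\cup D_{t,1}$ and $u=|D|/n$. The set $D$ depends only on $\tau$, as does the way each of its nodes encodes its prediction. So both $|D_{t,1}|-|D_{t,0}|$ and $w(D_{t,1})-w(D_{t,0})$ are sums of the form in (4.2). There is thus a sequence $\delta\to0$ such that both have absolute value at most $\delta n$ with probability $1-o(1)$.

We always have $Q_t=O(u)$. It therefore suffices to work on this event and to assume $u\ge\sqrt\delta$. For $y=0,1$, inequality (4.3) and $\varphi(u)\ge u$ then give
$$w(D_{t,y})\le(1+o(1))\frac{n\varphi(u)}2,\qquad Z_{t,y}\ge|D_{t,y}|\ge(1-o(1))\frac{nu}2.$$
As $Z_{t,0}+Z_{t,1}=n$, the second bound implies $Z_{t,0}Z_{t,1}\ge(1-o(1))\,n^2\varphi(u)^2/4$. Hence
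$$Q_t\le(1+o(1))\frac{n^2\varphi(u)^2}{4Z_{t,0}Z_{t,1}}\le1+o(1).\qquad∎$$

Combining Lemmas 4.5 and 4.6 with $P(E)\ge\varepsilon/4$, we obtain, for large $n$,
$$\mathbb E\Big[\mathbf 1_E\sum_{i\ne j\in G}w_iw_jJ_{ij}\Big]\le(1+O(\varepsilon))\,nT\,P(E).\tag{4.4}$$

**Towards proving Theorem 1.** Reverse each $i\in G$ with probability $\kappa w_i/2T$. The log-probability of the input under the blue label rises by about $\kappa^2n/4T$. By Lemma 4.4 and (4.4), the log-likelihood of the transcript falls by at most about $\kappa^2n/8T$. The difference is the claimed exponent. Appendix B.1 gives the full argument.

## 5 Conclusions and outlook

The shortfall of Slush found in [1] has two sources. One is that nodes forget their own predictions, which anchoring repairs. The other is inherent in anonymous random sampling on a fixed budget, and Theorem 1 measures it exactly.

The assumptions on communication matter. With $q=2n$, replies can carry identities, and the public transcript reveals all predictions at cost $O(\log n)$. Protocols in which nodes hand over numerical mass, such as push-sum [13], also lie outside our model. Within the model, we have not determined the constant for $2<q<2d$, nor the exact trade-off for $T<\log^2n$. All nodes were assumed honest, and we make no claim about the Byzantine resilience of either algorithm.

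## Appendix A. Absorption

Consider $\nu=rn$ replicas, of which $B=\nu x$ are blue. Given the current state, their next colours are independent. Primes denote values after one round, and $v=x(1-x)$.

**Lemma A.1.** *If $0<s\le1$ and $\mathbb Ex'\ge x+sv$, then $\mathbb E(1+s)^{-2B'}\le(1+s)^{-2B}$.*

*Proof.* Put $\theta=2\log(1+s)$. By the AM–GM inequality,
$$\mathbb Ee^{-\theta B'}\le\big(1-(1-e^{-\theta})\,\mathbb Ex'\big)^\nu.\tag{A.1}$$
It suffices to show that
$$f(x)=x+sx(1-x)-\frac{1-e^{-\theta x}}{1-e^{-\theta}}$$
is non-negative on $[0,1]$. We have $f(0)=f(1)=0$ and $f'''<0$. Also $f'(0)>0$, because $\theta/(1-e^{-\theta})<e^{\theta/2}=1+s$. The concave function $f'$ thus changes sign once, from positive to negative, and so $f\ge0$. ∎

In anchored Slush, put $c_i=\ell_i\xi_i/\Lambda\in[-1,1]$. A replica at node $i$ turns blue with probability
$$x^2+2v\cdot\frac{1+c_i}2=x+c_iv.$$
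By symmetry we may assume $H\ge0$. Then $\mathbb Ex'=x+sv$, where $s=H/(n\Lambda)$.

**Lemma A.2.** *From any state, anchored Slush reaches unanimity in $O(\nu)$ expected rounds.*

*Proof.* Before unanimity, $v\ge1/(2\nu)$. If $s\ge\frac12$, then $x$ has drift at least $1/(4\nu)$, which suffices.

Let $s<\frac12$. Then
$$\operatorname{Var}B'=\nu v\Big(1+s(1-2x)-\frac vn\sum_ic_i^2\Big)\ge\frac{\nu v}4.$$
The difference of two independent copies of $B'$ has second moment $V\ge\nu v/2\ge\frac14$, and fourth moment at most $3V^2+V\le7V^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{V/7}$. It follows that $(\mathbb E|x'-x|)^2\ge v/(56\nu)$.

Put $a=x(1-x')$ and $b=x'(1-x)$. The tangent at $x$ to the function $\sqrt{x(1-x)}$ exceeds its value at $x'$ by
$$\frac{(\sqrt a-\sqrt b)^2}{2\sqrt v}\ge\frac{(x-x')^2}{4\sqrt v\,(a+b)}.$$
Since $\mathbb E(a+b)\le3v$, Cauchy–Schwarz shows that this gap has mean at least $c/(\nu\sqrt v)$, with $c=1/672$.

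Set $\lambda=\sqrt{s\nu/c}$. The potential $\sqrt v+\lambda(1-x)$ has drift at most
$$\frac{s\sqrt v}2-\frac c{\nu\sqrt v}-\lambda sv.$$
If $\lambda\sqrt v\le1$, this is at most $-c/(2\nu\sqrt v)$. Otherwise $\lambda>2$, and it is at most $-\lambda sv/2\le-c\lambda/(2\nu)$. In both cases the drift is at most $-c\max(\lambda,2)/(2\nu)$. The potential lies in $[0,\lambda+\frac12]$, so the expected number of rounds is $O(\nu)$. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Theorem 1: lower bound

We keep the setting of Section 4 and the weights of Lemma 4.6. Put $m=n/T\to\infty$ and $\rho_i=\kappa w_i/(2T)$. Write $\rho(A)=\sum_{i\in A}\rho_i$, and note that $\sum_i\rho_i=O(m)$ and $\sum_i\rho_i^2=o(m)$.

**Choosing the reversed set.** Draw $(\xi,\tau)$ from $P$. Form $S_0$ by including each $i\in G$ independently with probability $\rho_i$. Obtain $S$ from $S_0$ by deleting $S_0\cap D_t$ for every $t$ with $|S_0\cap D_t|>2\varepsilon Z_t$. Then Lemma 4.4 applies to $S$.

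Few nodes are deleted. Condition on $(\xi,\tau)$ and on $i\in S_0$, and let $i\in D_t$. As $\varepsilon Z_t\ge1$, deletion on account of step $t$ requires more than $\varepsilon Z_t$ other nodes of $D_t$ to lie in $S_0$. By a union bound over subsets of $D_t$, this has probability at most $\vartheta^{Z_t}$, where $\vartheta=2(\max_j\rho_j)^\varepsilon=o(1)$. Once $\vartheta\le\frac14$, we have $\vartheta^{Z_t}\le\vartheta/Z_t^2$. So $i$ is deleted with probability at most $\vartheta V_i=o(1)$.

Each of the following statements holds with probability $1-o(1)$, for suitable deterministic $o(m)$ terms:

- (a) $|H(\xi)|=o(m)$;
- (b) $\rho(G)$ and $\rho(\{i:\xi_i=1\})$ both equal $\frac12\sum_i\rho_i+o(m)$;
- (c) $\sum_{i\in S_0}\ell_i=\kappa^2m/4+o(m)$;
- (d) $|S_0\setminus S|\le\varepsilon m$.

For (a), Lemma 2.2 gives $\mathbb Ee^{\eta|H|/2}=W(\eta/2)/W(\eta)=O(1)$, and $1/\eta=\sqrt m$. Statement (b) follows from (4.2) and Lemma 4.3. These also give $\sum_{i\in G}\rho_i\ell_i=\kappa^2m/4+o(m)$, and then (c) follows from Chebyshev's inequality. Statement (d) follows from the deletion estimate and Markov's inequality.

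Let $E^*$ be the event that $(\xi,\tau)\in E$ and (a)–(d) hold. Its probability is $(1-o(1))P(E)$. On $E^*$ we have $|S|=O(m)$ and $(\xi^S,\tau)\in E$. Moreover, by Lemma 4.4,
$$e^{H(\xi^S)/2}\,\frac{L(\xi^S)}{L(\xi)}\ge\exp\Big(\frac{\kappa^2m}4-O(\varepsilon)m-\frac{J(S_0)}{1-2\varepsilon}\Big).$$
By (4.4),
$$\mathbb E[J(S_0)\mid E^*]\le(1+O(\varepsilon))\cdot\frac12\Big(\frac\kappa{2T}\Big)^2nT=(1+O(\varepsilon))\frac{\kappa^2m}8.$$
Jensen's inequality now yields
$$\mathbb E\Big[\mathbf 1_{E^*}\,e^{H(\xi^S)/2}\frac{L(\xi^S)}{L(\xi)}\Big]\ge\exp\Big(\frac{\kappa^2m}8-O(\varepsilon)m\Big).\tag{B.1}$$

**Controlling overcounting.** Different pairs $(\xi,S)$ can produce the same input. For a set $A$ of red voters of $\xi$, define
$$R(\xi,A)=\prod_{i\in A}\rho_i\prod_{i:\,\xi_i=1}(1-\rho_i).$$
For every $\zeta$, these numbers sum to $1$ over the pairs with $\xi^A=\zeta$.

Given $(\xi,\tau)$, the event $E^*\cap\{S=A\}$ requires $S_0$ to contain $A$ and at most $\varepsilon m$ further nodes. By an exponential Markov inequality, its probability is at most
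$$\prod_{i\in A}\rho_i\cdot\varepsilon^{-\varepsilon m}\prod_{i\in G\setminus A}\big(1-(1-\varepsilon)\rho_i\big).$$
Whenever this event is possible, (b) holds and $\rho(A)=o(m)$. Its probability is therefore at most $R(\xi,A)\,e^{\varepsilon'm}$, where $\varepsilon'=O(\varepsilon\log\frac1\varepsilon)$.

Since $W(\eta)P(\xi,\tau)\le L(\xi)$, we conclude that
$$\begin{aligned}\sum_{(\zeta,\tau)\in E}e^{H(\zeta)/2}L(\zeta)&=\sum_{\xi,A,\tau}R(\xi,A)\,\mathbf 1_E(\xi^A,\tau)\,e^{H(\xi^A)/2}L(\xi^A)\\&\ge e^{-\varepsilon'm}\,W(\eta)\,\mathbb E\Big[\mathbf 1_{E^*}\,e^{H(\xi^S)/2}\frac{L(\xi^S)}{L(\xi)}\Big].\end{aligned}$$
Multiplied by $\Gamma/2$, the left side is the probability that the label is blue and all nodes are red after step $N$. Unanimity is final, so this probability is at most $\mathcal E$. Using $W(\eta)\ge W(\frac12)$, (2.1) and (B.1), we obtain
$$\log\frac{\mathcal E}{\mathcal E_{\rm opt}}\ge\Big(\frac{\kappa^2}8-O\big(\varepsilon\log\tfrac1\varepsilon\big)\Big)\frac nT$$
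for large $n$. All estimates were uniform over protocols, and $\varepsilon$ was arbitrary. ∎

### B.2 Proof of Theorem 1: upper bound

**Cost.** Step 3 of the polling algorithm is the 3-Majority dynamics. With two colours, it reaches consensus from any state of $\nu$ agents in $O(\log\nu)$ rounds with high probability [14], and hence also in expectation. It thus costs $O(T^{2/5}\log n)=o(T)$ queries per node. We can therefore choose $T_1=(1-o(1))T$ so that the total cost is at most $T$.

**The estimator.** For every $\xi$ we have
$$X=O(1),\qquad\mathbb EX=h:=H/n,\qquad\mathbb EX^2=\kappa^2.$$
This is immediate for $q\ge2d$. For $q=2$, condition on $g$. The mean of $\sigma(2y-u_g)$ is $\frac1n\sum_{j:\,\ell_j\ge\ell^{(g)}}\xi_j$, and averaging over $g$ gives $\mathbb EX=h$. After averaging over $\sigma$, the reply $y$ is Bernoulli with mean $u_g/2$. Hence $\mathbb E(2y-u_g)^2=\varphi(u_g)^2$, which gives the second moment.

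**The last stage.** In step 3, $\mathbb Ex'=x+(2x-1)v$. Suppose that blue initially leads by $\Delta=\nu z>0$ replicas. Apply Lemma A.1 with $s=z/2$ until $2x-1$ falls below $z/2$. By optional stopping, red wins with probability at most
$$(1+z/2)^{-\nu z/2}\le e^{-\Delta^2/8\nu}\le e^{-\beta\Delta+2\beta^2\nu}\qquad(\beta\ge0).$$
The final bound is trivially valid for $\Delta\le0$ as well.

Given the $Y_i$, the lead $\Delta$ is a sum of $\nu$ independent signs, with mean $(r/K)\sum_i\bar Y_i$. Apply Hoeffding's lemma with $\beta=\lambda K/r$. Since the $Y_i$ are independent and identically distributed given $\xi$, we get
$$\Pr(\text{red}\mid\xi)\le\Big(\mathbb Ee^{-\lambda\bar Y_1}\cdot e^{3\lambda^2K^2/r}\Big)^n\qquad(\lambda\ge0).\tag{B.2}$$

**The error.** Fix $\theta=\frac12+\varepsilon<1$. We claim that, uniformly over inputs with $H\ge0$,
$$\Pr(\text{red}\mid\xi)\le\exp\Big(-\theta H+\Big(\frac{\theta^2\kappa^2}2+o(1)\Big)\frac nT\Big).\tag{B.3}$$

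If $T_1h\le K/2$, take $\lambda=\theta/T_1$, so that $\lambda^2K^2/r=o(1/T)$. Hoeffding's inequality gives $\Pr(Y_1>K)\le e^{-\Omega(T^{1/3})}=o(1/T)$. Therefore
$$\mathbb Ee^{-\lambda\bar Y_1}\le(\mathbb Ee^{-\lambda X})^{T_1}+\Pr(Y_1>K)\le\exp\Big(-\theta h+\frac{\theta^2\kappa^2/2+o(1)}T\Big),$$
and (B.3) follows from (B.2).

If $T_1h>K/2$, then $\Pr(Y_1<K/4)=o(1)$. Take $\lambda=8\Lambda/K$. Now (B.2) is at most $(e^{-2\Lambda}+o(1))^n\le e^{-H}$, which again implies (B.3).

The algorithm treats the colours symmetrically. Using the trivial bound $1$ for inputs with $H<0$, we find
$$\mathcal E=\Gamma\sum_\xi e^{H/2}\Pr(\text{red}\mid\xi)\le\Gamma\,W(\tfrac12)+\Gamma\,W(\varepsilon)\exp\Big(\Big(\frac{\theta^2\kappa^2}2+o(1)\Big)\frac nT\Big).$$
For fixed $\varepsilon$, the ratio $W(\varepsilon)/W(\frac12)$ is bounded by Lemma 2.2. Divide by (2.1), use $n/T\to\infty$, and let $\varepsilon\to0$. ∎

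### B.3 Proof of Theorem 2

Suppose that $H>0$. The initial blue fraction has mean $(1+s)/2$, so, as in (A.1),
$$\mathbb E(1+s)^{-2B_0}\le\Big(\frac{1-s^2/2}{1+s}\Big)^\nu\le e^{-\nu s}.\tag{B.4}$$
The last step uses $(1+s)e^{-s}=1-\int_0^sze^{-z}\,dz\ge1-s^2/2$. By Lemma A.1 and optional stopping, red wins with probability at most $e^{-\nu s}=e^{-\beta H}$, where $\beta=r/\Lambda\ge1$. The case $H<0$ is symmetric.

The output thus differs from the sign of $H$ with probability at most $e^{-\beta|H|}$. Consequently,
$$\mathcal E\le\frac\Gamma2\sum_\xi e^{-|H|/2}\Big(1+\big(e^{|H|}-1\big)e^{-\beta|H|}\Big)\le\Big(1+\frac1\beta\Big)\mathcal E_{\rm opt},$$
by Bernoulli's inequality $e^{\beta|H|}\ge1+\beta(e^{|H|}-1)$.

A round uses $2r$ queries per node, so Lemma A.2 gives cost $O(r^2n)$.

For the last claim, again take $H>0$. While $x>\frac14$, we have $\mathbb E(1-x')\le(1-s/4)(1-x)$. The process therefore reaches $x=1$ or $x\le\frac14$ within $O(\log(2\nu)/s)$ expected rounds. By Lemma A.1 and (B.4), the second outcome has probability at most $(1+s)^{\nu/2}e^{-\nu s}\le e^{-\nu s/2}$. By Lemma A.2, it adds $O(\nu e^{-\nu s/2})=O(1/s)$ expected rounds. ∎
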